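# A short proof of corrected convergence rates for functional regression with smooth random effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Chiou, Müller and Wang (2003) estimated the effect of a scalar covariate on response curves by smoothing estimated principal component scores, and stated convergence rates for the mean and link functions. We derive these rates from one identity. With finitely many components and a common measurement grid, the estimated scores are the same affine function of the true scores for every subject, and a linear smoother can be passed through this function. No bound on individual score errors is needed. The published statement omits conditions that its proof uses, and two examples show that it is false without them. For a mean smoother with bounded absolute weight sums, the root-$n$ rate holds exactly when the smoothing bias is at most of that order. Under the original assumptions on the covariate smoother and the eigenfunction error, the rate for the link function then follows if the estimated mean and eigenfunction have total variation bounded in probability. We verify this last condition for local linear fits on an equispaced grid.

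*Keywords*: Functional data analysis; Functional regression; Linear smoother; Principal components; Rate of convergence

## 1. Introduction

A sample of curves is often summarized by a few principal component scores per subject (Castro *et al.*, 1986; Rice and Silverman, 1991). Chiou *et al.* (2003) brought covariates into this representation by letting the conditional mean of each score be a smooth link function of the covariate. Their method was reviewed in Chiou *et al.* (2004) and adapted to splines by Reiss *et al.* (2014). Estimated scores also serve as data for smoothing in the additive models of Müller and Yao (2008).

Our subject is theorem 1 of Chiou *et al.* (2003). For $n$ curves, each measured at $m$ times, it asserts that the estimates of the mean $\mu$ and of the $k$th link function $\alpha_k$ satisfy

$$\|\hat\mu-\mu\|=O_p(n^{-1/2}),\tag{1}$$

$$|\hat\alpha_k(z)-\alpha_k(z)|=O_p(\sigma_n+\tau_n+n^{-1/2}+m^{-1}).\tag{2}$$

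Here $\sigma_n$ is the $L^2$-rate of the eigenfunction estimates and $\tau_n$ is the rate of the smoother.

The original proof, the only one that we know of, goes from estimated to true scores through an intermediate array of scores. At each of the two stages it bounds the largest error among the $n$ subjects, and then carries this bound through the smoother by a Cauchy–Schwarz inequality for the weights. It also treats $\max_i\|X_i\|$, the largest norm of a sample curve, as bounded in probability, which fails for Gaussian scores.

We replace these steps by an exchange of two finite sums. This writes $\hat\alpha_k(z)$ exactly as a linear combination of the smooths of the *true* scores and of a constant. The coefficients depend on neither the subject nor $z$, and each is an inner product close to 0 or 1. The whole proof is in Appendix B and uses only the Riemann sum bound of Appendix A.

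The ingredients are elementary and have precedents. Lu *et al.* (2026, theorem 1) expressed the coefficients of a linear regression of scores as inner products of coefficient functions with eigenfunctions. Reiss *et al.* (2014) considered both smoothing scores and projecting smoothed curves. In factor analysis it is standard to compare estimated factors with a common linear transformation of the true factors (Bai, 2003). Our contribution is to use this structure to prove result (2).

The theorem cannot be proved literally as printed. Equation (1) ignores the smoothing bias, whose role on a common grid is well understood (Cai and Yuan, 2011). Equation (2) needs some regularity of the estimated functions, which the original proof invokes but the statement leaves out. We make both points explicit and obtain the printed rates under the resulting conditions.

Section 2 sets out the model, and Section 3 gives the estimators and the theorem. Section 4 treats particular smoothers and contains the counterexamples. Concluding remarks are in Section 5, and proofs are in Appendices A–C.

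## 2. Model with smooth random effects

Scale the time interval to $T=[0,1]$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathrm d\nu)$, for a finite measure $\nu$ on $T$. The pairs $(Z_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed, with $Z_i$ real and

$$X_i(t)=\mu(t)+\sum_{l=1}^K A_{il}\,\rho_l(t).\tag{3}$$

The assumptions are those of Chiou *et al.* (2003). The number $K$ is finite. The scores $A_{il}$ are uncorrelated, with mean 0 and variances $\lambda_1\geqslant\dots\geqslant\lambda_K>0$. The orthonormal functions $\rho_l$ and the link functions $\alpha_l(z)=E(A_{il}\mid Z_i=z)$ have two continuous derivatives. We take the smooth function $\mu$ to have two continuous derivatives as well, although theorem 1 needs only bounded variation.

## 3. Estimators and their rates of convergence

### 3.1. Preliminaries

All curves are recorded at $t_1<\dots<t_m$, where $m\to\infty$ as $n\to\infty$. Partition $T$ into intervals $I_j$ whose closures contain $t_j$, and suppose that $w_j=\nu(I_j)\leqslant C/m$. Throughout, $C$ denotes constants that are free of $n$ and $m$. The *equispaced case* has Lebesgue measure, $t_j=j/m$ and $w_j=1/m$. Put

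$$[f,g]=\sum_{j=1}^m w_j\,f(t_j)\,g(t_j),\qquad \|f\|_V=\|f\|_\infty+V(f),$$

where $\|f\|_\infty=\sup_t|f(t)|$ and $V(f)$ is the total variation. Then (Appendix A)

$$|[f,g]-\langle f,g\rangle|\leqslant Cm^{-1}\|f\|_V\|g\|_V.\tag{4}$$

### 3.2. Estimating the mean, eigenfunctions and link functions

Let $\tilde\mu=n^{-1}\sum_iX_i$. The mean estimate is $\hat\mu=S_0\tilde\mu$, where

$$S_0f(t)=\sum_{j=1}^mH_j(t)\,f(t_j)$$

is a linear smoother in time. Its bias is measured by

$$B_n=\|S_0\mu-\mu\|.$$

Fix $k\leqslant K$. In the equispaced case, let $\tilde\rho_k$ be the $k$th eigenvector of the sample covariance matrix of the curves, centred at $\hat\mu$ and scaled so that $[\tilde\rho_k,\tilde\rho_k]=1$. Then $\hat\rho_k=S_k\tilde\rho_k$ for another linear smoother $S_k$ in time. This construction matters only in Section 4; theorem 1 allows any estimate $\hat\rho_k$.

The scores and the link function are estimated by

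$$\hat A_{ik}=[X_i-\hat\mu,\hat\rho_k],\qquad \hat\alpha_k(z)=\sum_{i=1}^nG_i(z)\,\hat A_{ik},\tag{5}$$

where the $G_i$ are the weights of a smoother in the covariate. Equation (6) of Chiou *et al.* (2003) has the factor $\Delta/m$, with $\Delta$ the grid spacing. We read this as a misprint for $\Delta$, since otherwise the sum does not approximate the inner product.

### 3.3. Asymptotic results

We use the following conditions.

(a) There is a sequence $\tau_n\to0$ with this property. If $(W_i,Y_i)$ are independent and identically distributed pairs with a twice continuously differentiable regression function $r$, and the density of $W_i$ is continuous and positive at $w$, then the covariate smoother at $w$ equals $r(w)+O_p(\tau_n)$.

(b) The smoothers are linear, with possibly random weights that do not depend on the responses, and $\sup_t\sum_j|H_j(t)|=O_p(1)$.

(c) $\|\hat\mu\|_V+\|\hat\rho_k\|_V=O_p(1)$.

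Condition (a) is property (a) of Chiou *et al.* (2003). Their property (b) asks for linearity and for

$$\Big\{\sum_iG_i^2(w)\Big\}\sum_i\mathbf 1_{\{G_i(w)\ne0\}}=O_p(1)\tag{6}$$

for every smoother. Their inequality (20) uses this uniformly in $t$ for $S_0$, which implies our condition (b) by the Cauchy–Schwarz inequality. Condition (c) makes precise the smoothness of $\hat\mu$ and $\hat\rho_k$ from which they infer a quadrature error of order $m^{-1}$.

**Theorem 1.** Under model (3) and condition (b),

$$\|\hat\mu-\mu\|=B_n+O_p(n^{-1/2}),\tag{7}$$

so equation (1) holds if and only if $B_n=O_p(n^{-1/2})$. Suppose also that conditions (a) and (c) hold, that the density of $Z_i$ is continuous and positive at $z$, and that $\|\hat\rho_k-\rho_k\|=O_p(\sigma_n)$ with $\sigma_n\to0$. Then

$$|\hat\alpha_k(z)-\alpha_k(z)|=O_p(\sigma_n+\tau_n+n^{-1/2}+m^{-1}+B_n).\tag{8}$$

In particular, equation (2) then holds whenever equation (1) does, and also whenever $B_n=O_p(\tau_n)$.

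The proof is given in Appendix B. If $B_n$ is random, $O_p(B_n)$ means $B_nO_p(1)$.

## 4. Application to particular smoothers

This section concerns the equispaced case, with $\hat\rho_k=S_k\tilde\rho_k$. None of it is needed for theorem 1.

### 4.1. Local linear fits

For the smoothers that Chiou *et al.* (2003) chose, condition (c) is automatic.

**Proposition 1.** Let $S_0$ and $S_k$ be local linear fits with kernel $\kappa(u)=\max(1-u^2,0)$ or $\kappa(u)=\exp(-u^2/2)$, and with bandwidths in $[4/m,1]$. Then the weight bound in condition (b) holds, condition (c) holds and $B_n=O(b_\mu^2)$, where $b_\mu$ is the bandwidth of $S_0$.

For these fits, the remaining hypotheses of theorem 1 therefore give equations (1) and (2) as printed when $b_\mu=O(n^{-1/4})$.

### 4.2. Smoothers that are uniformly consistent on the grid

The original hypotheses could also be read as imposing the rate $\tau_n$ on the smoothers in time, uniformly in $t$. On that reading, equation (2) needs neither condition (c) nor a separate bias condition.

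**Proposition 2.** Assume the hypotheses of the second part of theorem 1, except condition (c). Suppose that the weights of $S_k$ also satisfy the bound in condition (b), and that

$$\|S_0f-f\|_\infty+\|S_kf-f\|_\infty=O_p(\tau_n),\qquad f=\mu,\rho_1,\dots,\rho_K.$$

Then equation (2) holds.

Both propositions are proved in Appendix C.

### 4.3. Two counterexamples

Take $K=1$, $\rho_1\equiv1$ and $m=n$. Let $A_{i1}=Z_i$ be uniform on $[-1,1]$, so that $\alpha_1(z)=z$. Use local linear fits with kernel $\max(1-u^2,0)$ and bandwidth $b=n^{-1/5}$. These are the standard example of the original properties (a) and (b).

*Bias.* Let $\mu(t)=t^2$. The calculation at the end of Appendix C.2 gives $S_0\mu(t)-\mu(t)=b^2\{1/5+o(1)\}$, uniformly on $[b,1-b]$. Hence $B_n\geqslant n^{-2/5}/6$ for large $n$. By equation (7), equation (1) is false.

*Regularity.* Let $\mu\equiv0$, so that $B_n=0$ and $\tilde\rho_1\equiv1$. Alter the eigenvector smoother so that all its weights vanish whenever its argument is a design point. This preserves linearity and bound (6). It also preserves property (a), because under a design density a fixed argument is almost surely not a design point. Now $\hat\rho_1$ equals 0 on the grid and 1 elsewhere. Thus $\|\hat\rho_1-\rho_1\|=0$, yet all $\hat A_{i1}$ vanish, and equation (2) fails at $z=1/2$. Some condition beyond the printed ones is therefore needed to connect the $L^2$-norm with grid values.

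## 5. Discussion and concluding remarks

Because the proof smooths before it bounds, the scores need not be bounded, and bound (6) is not required of the covariate smoother. The second point matters for the Gaussian kernel. All its weights are non-zero, so the left-hand side of bound (6) grows like the reciprocal of the bandwidth.

Write $\bar\alpha_l$ for the smooth of the true $l$th scores and $\bar\alpha_0=\sum_iG_i$. Appendix B shows that, under the hypotheses of theorem 1,

$$|\hat\alpha_k(z)-\bar\alpha_k(z)|\leqslant R_n\sum_{l=0}^K|\bar\alpha_l(z)|,\qquad R_n=O_p(\sigma_n+n^{-1/2}+m^{-1}+B_n),$$

where $R_n$ does not depend on $z$. Thus equation (8) holds uniformly, with no extra factor, over any set on which the $\bar\alpha_l$ are uniformly bounded in probability and $\bar\alpha_k$ has uniform rate $\tau_n$.

As in the original theorem, $K$ is finite, the covariate is scalar, the grid is common to all curves and the rate $\sigma_n$ is assumed. We have not treated theorem 2 of Chiou *et al.* (2003). It concerns single-index estimation with known $\mu$ and $\rho_k$, and its proof is omitted there in favour of a reference to Chiou and Müller (1998) and related work.

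## Appendix A: Riemann sums

The oscillations of a function $h$ over the closures of the $I_j$ sum to at most $V(h)$. Hence

$$\Big|\sum_jw_j\,h(t_j)-\int h\,\mathrm d\nu\Big|\leqslant\sum_j\int_{I_j}|h(t_j)-h(t)|\,\mathrm d\nu(t)\leqslant Cm^{-1}V(h).$$

Taking $h=fg$ and using $V(fg)\leqslant\|f\|_\infty V(g)+\|g\|_\infty V(f)$ gives inequality (4).

## Appendix B: Proof of theorem 1

We have $\tilde\mu-\mu=\sum_l\bar A_l\rho_l$, where $\bar A_l=n^{-1}\sum_iA_{il}$ has mean 0 and variance $\lambda_l/n$. By condition (b),

$$\|\hat\mu-S_0\mu\|_\infty\leqslant\|\tilde\mu-\mu\|_\infty\sup_t\sum_j|H_j(t)|=O_p(n^{-1/2}).\tag{9}$$

Equation (7) follows from the triangle inequality.

For equation (8), put $\rho_0=\mu-\hat\mu$ and $A_{i0}=1$, so that $X_i-\hat\mu=\sum_{l=0}^KA_{il}\rho_l$. Substituting in definition (5) and exchanging the sums over $i$ and $l$ gives

$$\hat\alpha_k(z)=\sum_{l=0}^K\bar\alpha_l(z)\,[\rho_l,\hat\rho_k],\qquad \bar\alpha_l(z)=\sum_{i=1}^nG_i(z)A_{il}.\tag{10}$$

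Condition (a), applied to the pairs $(Z_i,A_{il})$, shows that every $\bar\alpha_l(z)$ is $O_p(1)$ and that $\bar\alpha_k(z)=\alpha_k(z)+O_p(\tau_n)$. By inequality (4) and condition (c), $[\rho_l,\hat\rho_k]=\langle\rho_l,\hat\rho_k\rangle+O_p(m^{-1})$ for $0\leqslant l\leqslant K$. With $\delta_{lk}$ the Kronecker symbol, orthonormality and equation (7) give

$$|\langle\rho_l,\hat\rho_k\rangle-\delta_{lk}|=|\langle\rho_l,\hat\rho_k-\rho_k\rangle|\leqslant\|\hat\rho_k-\rho_k\|=O_p(\sigma_n),\qquad l\geqslant1,$$

$$|\langle\rho_0,\hat\rho_k\rangle|\leqslant\|\hat\mu-\mu\|\,\|\hat\rho_k\|=O_p(n^{-1/2}+B_n).$$

Inserting these bounds in identity (10) proves equation (8). ∎

## Appendix C: Proofs for Section 4

### C.1. Form of the eigenvector

Assume condition (b), so that $\|\rho_0\|_\infty=O_p(1)$. The vector $\tilde\rho_k$ is an eigenvector of the operator

$$\Gamma u=n^{-1}\sum_i[X_i-\hat\mu,u]\,(X_i-\hat\mu)$$

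on grid vectors, which is self-adjoint for $[\cdot,\cdot]$. Denote its ordered eigenvalues by $\tilde\lambda_l$.

Let $R=([\rho_l,\rho_r])_{1\leqslant l,r\leqslant K}$, and let $\hat\Lambda$ be the sample covariance matrix of the true scores, with divisor $n$. Then $R\to I$ by inequality (4), and $\hat\Lambda\to\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ in probability. For $u=\sum_{l=1}^Kv_l\rho_l$ we have $[u,u]=v^{\mathrm T}Rv$. Also $[\Gamma u,u]$ is at least the sample variance of the numbers $[X_i,u]$, which is $v^{\mathrm T}R\hat\Lambda Rv$. The Courant–Fischer formula gives $\tilde\lambda_k\geqslant\tilde\lambda_K\geqslant\lambda_K-o_p(1)$.

With probability tending to 1, therefore, $\tilde\rho_k=\tilde\lambda_k^{-1}\Gamma\tilde\rho_k$. Expanding $X_i-\hat\mu$ and applying $S_k$ gives

$$\hat\rho_k=\sum_{l=0}^Kc_l\,S_k\rho_l,\qquad c_l=\tilde\lambda_k^{-1}\sum_{r=0}^K\Big(n^{-1}\sum_iA_{il}A_{ir}\Big)[\rho_r,\tilde\rho_k].\tag{11}$$

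Each $c_l$ is $O_p(1)$, by the law of large numbers and $|[\rho_r,\tilde\rho_k]|\leqslant\|\rho_r\|_\infty$.

### C.2. Proof of proposition 1

The weight bounds below are of a standard type (compare Tsybakov (2009), section 1.6). Let $S$ be either smoother, with bandwidth $b$ and weights $H_j$. Put $\eta=(mb)^{-1}\leqslant1/4$, $u_j=(t_j-t)/b$ and $x_j=(1,u_j)^{\mathrm T}$. Then

$$H_j(t)=\eta\,\kappa(u_j)\,(1,0)\,M(t)^{-1}x_j,\qquad M(t)=\eta\sum_j\kappa(u_j)\,x_jx_j^{\mathrm T}.$$

There are $N=\lfloor mb/2\rfloor\geqslant2$ consecutive grid points with $|u_j|\leqslant1/2$, and $1/4\leqslant N\eta\leqslant1/2$. At these points $\kappa(u_j)\geqslant3/4$. The sum of $\eta x_jx_j^{\mathrm T}$ over them has trace at most 1 and determinant $\eta^4N^2(N^2-1)/12\geqslant4^{-6}$. Hence $M(t)^{-1}$ is uniformly bounded.

Let $\psi(u)=\{\kappa(u)+|\kappa'(u)|\}(1+|u|)$. The $u_j$ are spaced $\eta$ apart, so $\eta\sum_j\psi(u_j)(1+u_j^2)\leqslant C$. It follows that the derivatives of $M$ and $M^{-1}$ are bounded by $C/b$. Thus $H_j$ is Lipschitz and $|H_j(t)|+b|H_j'(t)|\leqslant C\eta\,\psi(u_j)$, with derivatives taken outside a finite set. Summing over $j$,

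$$\sum_j|H_j(t)|\leqslant C,\qquad\sum_j|H_j(t)|\,(t_j-t)^2\leqslant Cb^2,\qquad\sum_j|H_j'(t)|\,|t_j-t|\leqslant C.$$

The first bound is the one in condition (b). Since $S$ reproduces straight lines, the second bound and Taylor's formula give $B_n=O(b_\mu^2)$. Since $\sum_jH_j=1$,

$$(Sf)'(t)=\sum_jH_j'(t)\{f(t_j)-f(t)\}.$$

By the first and third bounds, $S$ therefore increases the norm $\|f\|_\infty+\operatorname{Lip}(f)$ by at most a factor $C$, where $\operatorname{Lip}(f)$ is the Lipschitz constant. This norm is $O_p(1)$ for $\tilde\mu=\mu+\sum_l\bar A_l\rho_l$. It is then $O_p(1)$ for $\hat\mu$ and $\rho_0$, and by equation (11) for $\hat\rho_k$. It dominates $\|\cdot\|_V$, so condition (c) holds. ∎

In the first example of Section 4.3, $S_0\mu(t)-\mu(t)=b^2\sum_jH_j(t)u_j^2$. As $\eta\to0$, Riemann sums give $M(t)\to\operatorname{diag}(4/3,4/15)$ and $\eta\sum_j\kappa(u_j)u_j^2x_j\to(4/15,0)^{\mathrm T}$, uniformly on $[b,1-b]$. Hence $\sum_jH_j(t)u_j^2\to1/5$ uniformly there.

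### C.3. Proof of proposition 2

Put $\varepsilon_n=\tau_n+n^{-1/2}$. By inequality (9), $\|\rho_0\|_\infty=O_p(\varepsilon_n)$, and hence $\|S_k\rho_0\|_\infty=O_p(\varepsilon_n)$. Equation (11) now gives

$$\hat\rho_k-\rho_k=h+e,\qquad h=\sum_{l=1}^K(c_l-\delta_{lk})\rho_l,\qquad\|e\|_\infty=O_p(\varepsilon_n).$$

Norms on the span of $\rho_1,\dots,\rho_K$ are equivalent, so $\|h\|_\infty\leqslant C\|h\|\leqslant C(\|\hat\rho_k-\rho_k\|+\|e\|)$. Therefore $\|\hat\rho_k-\rho_k\|_\infty=O_p(\sigma_n+\varepsilon_n)$. For $l\geqslant1$, inequality (4) gives

$$[\rho_l,\hat\rho_k]=[\rho_l,\rho_k]+O_p(\sigma_n+\varepsilon_n)=\delta_{lk}+O_p(\sigma_n+\varepsilon_n+m^{-1}).$$

Also $[\rho_0,\hat\rho_k]=O_p(\varepsilon_n)$. Identity (10) and condition (a) then yield equation (2). ∎
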